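# Logarithmic Regret of QoS Provision Allocation with Finitely Many Contexts: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—A combinatorial bandit algorithm that assigns quality of service (QoS) provisions to satellite service regions was claimed in [1] to have regret $O(\ln T)$. We give a short proof for bounded revenues, assuming that each provision–region pair has finitely many possible contexts. The exploration coefficient is unchanged, and a context outside the span of the observed ones receives an infinite index. The proof groups the observations by context and rounds the average error of each group to a power of two. Its only cited tool is Hoeffding's lemma. The argument of [1] relies on an inequality that forces constant contexts, and in that case we recover and improve its explicit bounds. Some restriction is necessary: we show that the claim is false for unrestricted contexts, even bounded ones with a constant gap.**

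***Index Terms*—multi-armed bandit, combinatorial optimization, linear contexts, QoS provision, regret analysis.**

## I. Introduction

A satellite network operator (SNO) repeatedly assigns $N$ of its $K$ QoS provisions to $N$ regions, and learns the value of an assignment only by trying it. The algorithm of [1] fits a linear model to each provision–region pair, adds an exploration bonus, and selects a maximum-weight matching. Theorem 1 of [1] states that its regret is $O(\ln T)$.

The analysis in [1] has three difficulties. First, it sums jointly over the sample sizes of $2N$ pairs and then over all matchings. Second, it replaces the least-squares confidence width by $1/\sqrt n$, where $n$ counts all observations of the pair. This is valid only when the context does not vary. Lastly, the theorem has no hypothesis on the contexts, and without one it is false. We therefore do not prove the unrestricted statement.

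This paper makes three contributions.

- We prove the $O(\ln T)$ bound when each pair has finitely many contexts, in any dimension and in any order of arrival (Theorem 1). The proof consists of one Cauchy–Schwarz inequality, one rounding step and one count. It needs no auxiliary counters, sums over sample sizes, determinants, mixture integrals or maximal inequalities.
- We show that this covers the full range of the argument in [1], namely constant contexts (Proposition 1). There we also obtain its explicit bounds, with the factor $\binom KN N!$ reduced to $K$ (Corollary 1).
- We give noiseless instances with infinitely many contexts whose regret is not $O(\ln T)$ (Proposition 2).

Section II reviews earlier work, and Section III fixes the model. Section IV states the algorithm and its guarantee, Section V examines the scope of the guarantee, and Section VI concludes. Appendix A contains the entire proof of the theorem. Appendix B proves the results of Section V.

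*Notation:* Vectors and matrices are bold. We write $(\cdot)^{\mathrm T}$ for the transpose and $\boldsymbol D^{+}$ for the Moore–Penrose inverse. Thus $\boldsymbol D\boldsymbol D^{+}\boldsymbol x=\boldsymbol x$ for every $\boldsymbol x$ in the range of $\boldsymbol D$.

## II. Related Works

Three lines of research bear on the proof: combinatorial bandits, linear bandits, and concentration under adaptive sampling.

### A. Combinatorial Bandits

With constant contexts, the algorithm is the LLR policy of Gai, Krishnamachari and Jain [2], whose proof is followed in [1]. Chen, Wang and Yuan [3] and Kveton *et al.* [4] treat the confidence interval of each base arm separately and charge mistakes to under-sampled arms. This extends the UCB1 analysis [5], and it is the simplest argument we know without contexts. Our final counting step is theirs. They obtain a better dependence on the gaps than we do, but their results do not cover a regression index.

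### B. Linear Bandits

The confidence bound quoted in [1] comes from [6], where it requires independent samples. For adaptive samples, the standard route [7] combines a Gaussian mixture with a log-determinant potential. It uses an exploration coefficient that grows with the dimension and gives a gap-dependent bound of order $\ln^2T$.

The closest earlier work is by Rusmevichientong and Tsitsiklis [8, Theorem 4.2]. For finitely many arms, they obtain logarithmic regret by bounding the width of an arm through its own number of plays. We borrow that idea. Their bonus is scaled to the size of the problem, whereas the coefficient in [1] depends on neither the dimension nor the number of contexts. Counting arm–context pairs also appears in [9], and grouping the noise by action appears in [10].

### C. Concentration under Adaptive Sampling

Sums of deviations over several arms are bounded in [11] using stochastic ordering, and in [12] using mixture martingales. Our Lemma 2 is a cruder inequality of the same kind. The algorithm can afford a loss in the exponent, so a finite union bound replaces those techniques. Geometric grids of exponential martingales are classical in work on the law of the iterated logarithm; see [13]. Our contribution is to combine these ideas into an elementary proof for the index of [1].

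## III. Model Description and Problem Formulation

### A. Model Description

There are $N$ regions and $K\ge N$ provisions. An *edge* $e=(k,j)$ assigns provision $k$ to region $j$ and has a known maximal revenue $r_e=r_{A_j}\in(0,r_{\max}]$. A *matching*, called a provision combination set in [1], assigns distinct provisions to all $N$ regions. Each of the $KN$ edges belongs to some matching.

In period $t$, the SNO sees a context $\boldsymbol x_e(t)\in\mathbb R^d$ for every edge and selects a matching $\mathcal C(t)$. For each $e\in\mathcal C(t)$, it observes $\tilde\phi_e(t)\in[0,1]$ and earns $r_e\tilde\phi_e(t)$. Given the past, the current contexts and the selection, this observation has mean

$$\phi_e(t)=\boldsymbol x_e^{\mathrm T}(t)\boldsymbol\theta_e, \tag{1}$$

where $\boldsymbol\theta_e$ is unknown. Observations on different edges may be dependent.

*Assumption 1:* For each edge $e$, all contexts $\boldsymbol x_e(t)$ lie in a fixed set $\mathcal X_e$ of at most $m$ vectors.

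The contexts may depend on the past, and the algorithm does not know $m$. In [1], a context lists the provision, the region, the time and the user information. Assumption 1 holds when time enters through a finite-valued function, as in [1, (21)], and the user information is tabulated, as in [1, Table I].

### B. Problem Formulation

Let $\mathcal C^*(t)$ maximize $\sum_{e\in\mathcal C}r_e\phi_e(t)$. The *gap* of a matching is the amount by which its expected revenue falls below this maximum. If $\Delta(t)$ denotes the gap of $\mathcal C(t)$, the regret is

$$\mathrm{REG}(T)=\mathbb E\sum_{t=1}^T\Delta(t). \tag{2}$$

Let $0<\Delta_{\min}\le\Delta_{\max}$ be constants such that every positive gap up to period $T$ lies in $[\Delta_{\min},\Delta_{\max}]$. Under Assumption 1 only finitely many gaps are possible, so these constants can be chosen independently of $T$.

## IV. Provision Allocation Algorithm

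### A. The Online Algorithm

Let $\mathcal S_e(t)=\{s<t:e\in\mathcal C(s)\}$. The design matrix and the least-squares prediction are

$$\boldsymbol D_e(t)=\sum_{s\in\mathcal S_e(t)}\boldsymbol x_e(s)\boldsymbol x_e^{\mathrm T}(s),\qquad \hat\phi_e(t)=\boldsymbol x_e^{\mathrm T}(t)\boldsymbol D_e^{+}(t)\sum_{s\in\mathcal S_e(t)}\boldsymbol x_e(s)\tilde\phi_e(s). \tag{3}$$

The width $w_e(t)\ge0$ and the index of [1, (14)–(15)] are given by

$$w_e^2(t)=\boldsymbol x_e^{\mathrm T}(t)\boldsymbol D_e^{+}(t)\boldsymbol x_e(t),\qquad g_e(t)=r_e\Big(\hat\phi_e(t)+w_e(t)\sqrt{(N+1)\ln t}\Big). \tag{4}$$

We set $w_e(t)=g_e(t)=\infty$ if $\boldsymbol x_e(t)$ is outside the range of $\boldsymbol D_e(t)$, which is the span of the observed contexts.

**Algorithm 1** (Algorithm 2 of [1])

1. In the first $K$ periods, try every edge once by shifting the provisions cyclically.
2. In each later period, select a matching that maximizes $\sum_{e\in\mathcal C}g_e(t)$, breaking ties by any fixed rule.

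*Remark 1:* An ordinary inverse is written in [1]. However, the provision and region entries are both constant on a given edge, so the design matrix there is singular and a convention is needed. Our width is the limit of the one defined by $(\boldsymbol D+\rho\boldsymbol I)^{-1}$ as $\rho\downarrow0$. Remarks 2 and 3 treat the other natural convention, a fixed $\rho>0$.

### B. Regret Analysis

Fix $e$ and $t$. For each context $\boldsymbol z$, let $n_{\boldsymbol z}$ be the number of periods $s\in\mathcal S_e(t)$ with $\boldsymbol x_e(s)=\boldsymbol z$. Let $a_{\boldsymbol z}\in[-1,1]$ be the average of $\tilde\phi_e(s)-\phi_e(s)$ over these periods, or $0$ if there are none. Define

$$Q_e(t)=\sum_{\boldsymbol z}n_{\boldsymbol z}a_{\boldsymbol z}^2,\qquad n_e(t)=n_{\boldsymbol x_e(t)}. \tag{5}$$

Thus $n_e(t)$ counts only the earlier observations of $e$ under its current context.

*Lemma 1:* If $w_e(t)<\infty$, then $|\hat\phi_e(t)-\phi_e(t)|\le w_e(t)\sqrt{Q_e(t)}$. If $n_e(t)\ge1$, then $w_e(t)\le1/\sqrt{n_e(t)}$.

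*Lemma 2:* Under Assumption 1, for all $t\ge2$ and all real $q$,

$$\mathbb P[Q_e(t)>q]\le\tfrac53\,(2\lceil\log_2t\rceil)^m\exp(-3q/2). \tag{6}$$

The number of contexts enters (6) only through a power of $\log t$. The bounds for $q=2\ln t$ therefore have a finite sum for every $m$:

$$c_m=\frac53\sum_{t\ge2}\frac{(2\lceil\log_2t\rceil)^m}{t^3}<\infty. \tag{7}$$

*Theorem 1:* In the model of Section III with Assumption 1, Algorithm 1 satisfies, for every $T\ge1$,

$$\mathrm{REG}(T)\le\Delta_{\max}KN\big(m(\ell+1)+c_m\big),\qquad \ell=\frac{4(N+1)N^2r_{\max}^2\ln T}{\Delta_{\min}^2}. \tag{8}$$

In particular, $\mathrm{REG}(T)=O(\ln T)$.

*Proof:* See Appendix A, which also proves both lemmas. ■

The coefficient of $\ln T$ is linear in $m$. The additive constant $c_m$ grows faster than exponentially in $m$, and we have not optimized it.

## V. Performance Evaluation

This section compares Theorem 1 analytically with the claims of [1]. None of it is needed to prove the theorem.

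### A. Constant Contexts

Inequality (34) of [1] asserts that $w_e(t)\le1/\sqrt{|\mathcal S_e(t)|}$. In the model of [1], the inequality runs the other way.

*Proposition 1:* Suppose that one entry of $\boldsymbol x_e(\cdot)$ is a nonzero constant, as the provision index is in [1], and let $n=|\mathcal S_e(t)|\ge1$. Then $w_e(t)\ge1/\sqrt n$. Equality is possible only if $\boldsymbol x_e(t)$ is the average of the $n$ observed contexts.

Suppose that [1, (34)] holds in every period after initialization. By induction, every context that the algorithm uses on an edge then equals the first one observed. The argument of [1] is thus confined to the case $m=1$, where we obtain both of its quantitative conclusions.

*Corollary 1:* If $m=1$, each non-optimal matching is selected at most $N\ell+4N$ times in expectation up to period $T$, and

$$\mathrm{REG}(T)\le\Delta_{\max}K\big(N\ell+\tfrac52N\big). \tag{9}$$

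The corresponding bounds in [1] are $N\ell+N+N^2\pi^2/3$ in its Lemma 2, and $\Delta_{\max}\binom KN N!$ times that quantity in its (54). Corollary 1 implies both. For $K=6$ and $N=4$, the sizes simulated in [1], the coefficient of $\ln T$ in (9) is 60 times smaller.

### B. Unrestricted Contexts

Take $N=1$, $K=2$ and $r_{A_1}=1$, and index the two edges by $k$. Let

$$\boldsymbol x_k(t)=[k,1,y(t),1]^{\mathrm T},\qquad\boldsymbol\theta_1=[1,0,0,0]^{\mathrm T},\qquad\boldsymbol\theta_2=\boldsymbol 0. \tag{10}$$

Provision 1 always pays $1$ and provision 2 always pays $0$, so $\Delta_{\min}=\Delta_{\max}=1$. Put $T_0=0$ and $T_i=2^{i!}$ for $i\ge1$.

*Proposition 2:* On instance (10), the regret of Algorithm 1 is not $O(\ln T)$ in either of the following cases:

- (a) $y(t)=t$;
- (b) $y(t)=t/T_i$ for $T_{i-1}<t\le T_i$.

Case (a) is the context of [1, (4)] taken literally. Case (b) shows that boundedness and a positive gap cannot replace Assumption 1.

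## VI. Conclusion

The allocation algorithm of [1] has logarithmic regret when revenues are bounded and every edge has finitely many contexts. Grouping by context reduces the regression error to one scalar, rounding controls that scalar, and a direct count finishes the proof. This includes the constant-context case, to which the original argument is limited. The claim fails for unrestricted contexts, and we do not determine which infinite families of contexts still allow logarithmic regret.

## Appendix A
## Proof of Theorem 1

We use Hoeffding's lemma [14]: if $Y\in[0,1]$ has mean $\phi$, then $\mathbb E\exp(\mu(Y-\phi))\le\exp(\mu^2/8)$ for every real $\mu$. In the proofs of the two lemmas, we omit the fixed $e$ and $t$ from the notation.

*Proof of Lemma 1:* Under either hypothesis, $\boldsymbol x$ is in the range of $\boldsymbol D$. Put $\boldsymbol u=\boldsymbol D^+\boldsymbol x$, so that $\boldsymbol D\boldsymbol u=\boldsymbol x$. The last sum in (3) equals $\boldsymbol D\boldsymbol\theta+\sum_{\boldsymbol z}n_{\boldsymbol z}a_{\boldsymbol z}\boldsymbol z$. Hence

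$$\hat\phi-\phi=\sum_{\boldsymbol z}n_{\boldsymbol z}a_{\boldsymbol z}(\boldsymbol u^{\mathrm T}\boldsymbol z),\qquad w^2=\boldsymbol u^{\mathrm T}\boldsymbol x=\sum_{\boldsymbol z}n_{\boldsymbol z}(\boldsymbol u^{\mathrm T}\boldsymbol z)^2. \tag{11}$$

Cauchy–Schwarz gives the first claim. Keeping only the term $\boldsymbol z=\boldsymbol x$ in the second sum gives $w^2\ge n_{\boldsymbol x}w^4$, which is the second claim. ■

*Proof of Lemma 2:* For fixed real numbers $\boldsymbol\lambda=(\lambda_{\boldsymbol z})_{\boldsymbol z\in\mathcal X}$, let

$$M_{\boldsymbol\lambda}=\exp\Big(2\sum_{\boldsymbol z}n_{\boldsymbol z}\big[a_{\boldsymbol z}^2-(a_{\boldsymbol z}-\lambda_{\boldsymbol z})^2\big]\Big). \tag{12}$$

This quantity equals $1$ before any observation. An observation in period $s$ under context $\boldsymbol z$ multiplies it by $\exp\big(4\lambda_{\boldsymbol z}(\tilde\phi(s)-\phi(s))-2\lambda_{\boldsymbol z}^2\big)$. By Hoeffding's lemma this factor has conditional mean at most $1$, so $\mathbb EM_{\boldsymbol\lambda}\le1$.

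Let $L=\lceil\log_2t\rceil$ and $G=\{\pm2^{-1},\dots,\pm2^{-L}\}$. Every $a\in[-1,1]$ is within $\max(|a|/2,\,1/t)$ of a point of $G$. Rounding each $a_{\boldsymbol z}$ to such a point and using $\sum_{\boldsymbol z}n_{\boldsymbol z}\le t-1$ gives

$$\max_{\boldsymbol\lambda\in G^{\mathcal X}}M_{\boldsymbol\lambda}\ge\exp\Big(\frac32Q-\frac{2(t-1)}{t^2}\Big)\ge\frac35\exp\Big(\frac32Q\Big), \tag{13}$$

because $2(t-1)/t^2\le1/2$ and $\exp(-1/2)>3/5$. The maximum is over at most $(2L)^m$ fixed vectors, so its mean is at most $(2L)^m$. Markov's inequality gives (6). ■

*Proof of Theorem 1:* Call a period $t\le T$ *exploratory* if $n_e(t)\le\ell$ for some $e\in\mathcal C(t)$. All initialization periods are exploratory. Selecting $e$ raises the count of its current context by one, so each edge–context pair accounts for at most $\ell+1$ exploratory periods. There are at most $KNm(\ell+1)$ in total.

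In any other period, the selected edges have finite indices by Lemma 1. So do all other edges, since $\mathcal C(t)$ maximizes the total index and every edge lies in a matching. Suppose that

$$Q_e(t)\le2\ln t\quad\text{for all }e\in\mathcal C(t)\cup\mathcal C^*(t). \tag{14}$$

Since $2\le N+1$, Lemma 1 gives $0\le g_e-r_e\phi_e\le2r_ew_e\sqrt{(N+1)\ln t}$ on these edges. Therefore

$$\Delta(t)\le\sum_{e\in\mathcal C^*(t)}g_e-\sum_{e\in\mathcal C(t)}r_e\phi_e\le\sum_{e\in\mathcal C(t)}(g_e-r_e\phi_e)<2Nr_{\max}\sqrt{\frac{(N+1)\ln T}{\ell}}=\Delta_{\min},$$

where the strict inequality uses $w_e^2\le1/n_e(t)<1/\ell$. Hence $\Delta(t)=0$.

Regret thus arises only in exploratory periods and in periods $t\ge2$ where (14) fails. By Lemma 2, applied to each of the $KN$ edges, the expected number of the latter is at most $KNc_m$. Each period costs at most $\Delta_{\max}$, which proves (8). ■

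*Remark 2:* Suppose that $(\boldsymbol D+\rho\boldsymbol I)^{-1}$, with fixed $\rho>0$, replaces $\boldsymbol D^+$, so that all indices are finite. The two sums in (11) gain the terms $-\rho\boldsymbol u^{\mathrm T}\boldsymbol\theta$ and $\rho\|\boldsymbol u\|^2$, respectively. Lemma 1 then holds with $Q+\rho\|\boldsymbol\theta\|^2$ in place of $Q$. Taking $q=2\ln t-\rho\|\boldsymbol\theta_e\|^2$ in Lemma 2 gives (8) with $c_m$ multiplied by $\exp(\frac32\rho\max_e\|\boldsymbol\theta_e\|^2)$.

## Appendix B
## Proofs for Section V

*Proof of Proposition 1:* We may assume that $w<\infty$. Put $\boldsymbol u=\boldsymbol D^+\boldsymbol x(t)$ and $p_s=\boldsymbol u^{\mathrm T}\boldsymbol x(s)$ for $s\in\mathcal S_e(t)$. Then $\boldsymbol x(t)=\boldsymbol D\boldsymbol u=\sum_sp_s\boldsymbol x(s)$ and $w^2=\sum_sp_s^2$. The constant entry gives $\sum_sp_s=1$. Hence $w^2\ge1/n$, with equality only if every $p_s$ equals $1/n$. ■

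*Proof of Corollary 1:* Since $2\lceil\log_2t\rceil\le t+1$ for integers $t\ge2$,

$$c_1\le\frac53\sum_{t\ge2}(t^{-2}+t^{-3})<\frac53\cdot0.85<\frac32.$$

Thus (8) gives (9). For $m=1$, we can take $\mathcal C^*(t)$ to be a fixed matching $\mathcal C^*$. A given non-optimal matching $\mathcal C$ is selected in at most $N(\ell+1)$ exploratory periods. Any other selection of $\mathcal C$ requires (14) to fail on one of the at most $2N$ edges of $\mathcal C\cup\mathcal C^*$. The expected number of such periods is at most $2Nc_1<3N$. ■

*Proof of Proposition 2:* The run is deterministic, and the regret counts the selections of provision 2. Suppose that $\mathrm{REG}(T)\le c\ln T$ for all $T\ge2$. Fix $b\in(0,1/2]$ with $cb^2\le1/10$, and let $T=T_i$ with $i$ large. We show that the number $n_b$ of selections of provision 2 in $(b^2T,2bT]$ is at least $\frac15\ln T$.

Provision 1 is selected in some period $t\in[bT,2bT]$, and $t/2>T_{i-1}$. The contexts are affine in time on $(T_{i-1},T]$. For each integer $h\in(t/8,t/4]$, we therefore have

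$$\boldsymbol x_1(t)=2\boldsymbol x_1(t-h)-\boldsymbol x_1(t-2h).$$

The pairs $\{t-h,t-2h\}$ are disjoint, and at most $c\ln T$ of them contain a selection of provision 2. So at least $t/9$ of them lie in $\mathcal S_1(t)$, and $w_1(t)$ is finite. With $\boldsymbol u=\boldsymbol D_1^+(t)\boldsymbol x_1(t)$, Cauchy–Schwarz gives, for each such pair,

$$w_1^4(t)=(\boldsymbol u^{\mathrm T}\boldsymbol x_1(t))^2\le5\big[(\boldsymbol u^{\mathrm T}\boldsymbol x_1(t-h))^2+(\boldsymbol u^{\mathrm T}\boldsymbol x_1(t-2h))^2\big].$$

Summing over the pairs and using (11) yields $w_1^2(t)\le45/t$.

There is no noise, so by Lemma 1 every prediction with finite width is exact. The inequality $g_2(t)\le g_1(t)$ now gives

$$w_2(t)\sqrt{2\ln t}\le1+\sqrt{90\ln t/t}\le\sqrt2,$$

that is, $w_2^2(t)\le1/\ln t$.

Put $f(s)=y(s)/y(T)$, which is a linear function of $\boldsymbol x_2(s)$. As in the proof of Proposition 1, $f(t)=\sum_{s\in\mathcal S_2(t)}p_sf(s)$ with $\sum_sp_s^2=w_2^2(t)$. Since $f(t)\ge b$, Cauchy–Schwarz gives

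$$\sum_{s\in\mathcal S_2(t)}f(s)^2\ge b^2\ln t=(b^2-o(1))\ln T\qquad(i\to\infty). \tag{15}$$

In both cases (a) and (b), we have $0<f\le1$ on $[1,T]$ and $f(s)=s/T$ on $(T_{i-1},T]$. The sum in (15) splits into three parts.

- Periods $s\le T_{i-1}$ contribute at most $c\ln T_{i-1}=(c/i)\ln T$.
- Periods in $(T_{i-1},b^2T]$ contribute at most $cb^4\ln T\le(b^2/10)\ln T$.
- The remaining periods contribute at most $4b^2n_b$.

Thus $n_b\ge(9/40-o(1))\ln T\ge\frac15\ln T$ for large $i$.

Finally, take finitely many values of $b$, more than $5c$ in number, each equal to half the square of the previous one. The intervals $(b^2T,2bT]$ are disjoint, so $\mathrm{REG}(T_i)>c\ln T_i$ for large $i$. This is a contradiction. ■

*Remark 3:* Proposition 2 also holds for a fixed $\rho>0$. The bound $w_1^2(t)\le45/t$ is unchanged. The prediction for provision 2 remains $0$, and the prediction for provision 1 has error at most $\sqrt\rho\,w_1(t)=o(1)$. The left side of (15) gains a term of at most $\rho$. None of these changes affects the conclusion.
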